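# Decoding Smooth Stimuli from Poisson Spike Trains – The Tradeoff between Spikes, Decoder States and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth stimulus can be tracked from few spikes, provided that the decoder extrapolates between them. Susemihl, Meir and Opper suggested that this creates a tradeoff between the effort of encoding and that of decoding. We determine this tradeoff for scalar Matérn stimuli of any order $P$, and for decoders that are finite-state Markov jump systems with no external clock and no feedback to the encoder. For every spike rate $\lambda\ge1$, in units of the inverse stimulus time constant, and every number of states, we find the least error up to factors depending only on $P$. The lower bound holds for all causal encoders, and a dense Poisson population with Gaussian tuning attains it. For $P\ge2$ and large $\lambda$, reaching the error order of the unconstrained optimum takes $\Theta(\lambda^{(P-1)(P+3)/2})$ states and $\Theta(\lambda^{2P-2})$ transitions per unit time. We also solve the problem for dense unimodal populations with a fixed peak rate. For $P\ge2$, high peak rates and decoders above an explicit size, the best Gaussian tuning width is of the order of the root-mean-square error that the decoder can reach. The width that is optimal for the Bayesian filter can then lose a power of the peak rate.

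## 1. Introduction

A neural code is usually judged by the error of an ideal observer. Susemihl, Meir and Opper [1] carried out this analysis for Gaussian stimuli of order $P$, which have $P-1$ derivatives, encoded by a dense population of Poisson neurons with Gaussian tuning functions. The Bayesian filter is explicit in this setting [2, 3]. They used it to find a finite optimal tuning width, and observed that smoother stimuli are reconstructed better at the same firing rate.

The advantage of smoothness comes from computation in the decoder, which must move its estimate along the correct trajectory between spikes. The discussion in [1] notes that a network like that of [4] would have to grow with the order of the process, and suggests a tradeoff between coding and decoding effort. The difficulty of decoding smooth stimuli also motivated the recoding scheme of [5]. These observations concern particular architectures. They leave open whether a better decoder, or a better encoder, could avoid the cost.

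Here we ask for the least error that any decoder with $M$ states can achieve. The decoder is a continuous-time Markov chain driven by the spikes, with arbitrary transition rates and readout. A Markovian network of $n$ stochastic binary neurons is an example with $M=2^n$, whatever its connectivity. So is a chemical reaction network with bounded copy numbers.

Two costs appear. To reach root-mean-square error $\delta$ from $\lambda$ spikes per unit time, the decoder must hold the $j$-th derivative of the stimulus to precision $\delta\lambda^j$. It must also measure the passage of time with its own noisy transitions. When $\lambda\delta<1$, we show that timekeeping multiplies the number of states by a factor of order exactly $1/(\lambda\delta)$.

The main contribution is a lower bound combining these costs, together with a construction that meets it up to factors depending only on $P$. For $P\ge2$ it follows that a binary network needs at least
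$$\tfrac12(P-1)(P+3)\log_2\lambda-O(1)$$
neurons to come within a fixed factor of the unconstrained optimum. The leading coefficient is quadratic in the order of the process, and no causal encoder reduces it.

### 1.1. Structure of the Paper

Section 2 defines the model and establishes the tradeoff at a given spike rate. Section 3 applies it to the peak rate constraint of [1] and to the choice of tuning width, and compares the results with earlier work. Section 4 discusses their scope. Three auxiliary lemmas are proved in the appendices.

## 2. Tracking Dynamic Stimuli with a Finite Decoder

As in [1], the stimulus is the stationary solution of
$$\left(\frac{d}{dt}+\gamma\right)^Px(t)=\eta\,\frac{dW(t)}{dt},$$
where $W$ is a Wiener process. We choose units in which $\gamma=1$ and $\mathbb E x^2=1$. The letters $c,C$ denote positive constants that depend only on $P$ and may change from line to line. The symbol $\asymp$ denotes equality up to such constants.

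The vector $X=(x,x',\dots,x^{(P-1)})$ is Gaussian. It is nondegenerate because the spectral density of $x$ is positive. We index coordinates by $0,\dots,P-1$, write $e_j$ for the basis vectors, and let $A$ be the shift matrix, $Au=(u_1,\dots,u_{P-1},0)$. The polynomial with derivatives $u$ at zero is
$$p_u(s)=(e^{sA}u)_0=\sum_j u_j\frac{s^j}{j!}.$$

Given a time $t$ and a scale $0<h\le1$, put $U_j(s)=h^jx^{(j)}(t+hs)$. For a fixed vector $\mathbf b$ and a standard Wiener process $\widetilde W$,
$$dU=AU\,ds+e_{P-1}\big(h^P\,\mathbf b^\top X\,ds+\eta h^{P-1/2}d\widetilde W\big).$$
Variation of constants gives
$$\mathbb E|U(s)-e^{sA}U(0)|^2\le Ch^{2P-1}(1+s)^{2P}.\tag{1}$$

**Encoders.** A *causal encoder* is a marked point process on $t>0$ such that the stimulus and spikes up to time $t$ are jointly independent of the later increments of $W$. The mark identifies the neuron that fired, and the set of marks is arbitrary. The encoder has rate at most $\lambda$ if its spike count satisfies $\limsup_{H\to\infty}\mathbb EN(H)/H\le\lambda$. It need not be Poisson, and it may use the whole past of the stimulus and its own earlier spikes.

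A *dense code* consists of Poisson neurons with tuning functions $f(x-\theta)$, where $f$ is integrable with $\sup f=\phi$. The preferred stimuli $\theta$ form a continuum of density $1/\Delta$. We write $\rho=\phi/\Delta$. The spike times $t_i$ are then a Poisson process of rate $\lambda=\Delta^{-1}\int f$, independent of $x$. The marks are
$$\theta_i=x(t_i)+\xi_i,$$
with independent $\xi_i$ of density $\bar f(\xi)=f(-\xi)/\int f$. The codes of [1] are the *dense Gaussian codes*, for which $\xi_i\sim\mathcal N(0,\alpha^2)$ and $\lambda=\sqrt{2\pi}\rho\alpha$.

**Decoders.** An *$M$-state decoder* has a state $S(t)$ in a set of at most $M$ elements. Between spikes, $S$ is a Markov chain with a time-independent generator $G$. At a spike with mark $\theta$ it moves according to a stochastic matrix $\Pi_\theta$. Its output is $y(t)=g(S(t))$ for some function $g$. Its initial state and internal randomness are independent of the stimulus and the spikes.

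By $M=\infty$ we mean that $y(t)$ may be any measurable function of $t$ and the spikes before $t$. This includes the Bayesian filter.

An encoder and decoder *achieve accuracy* $\delta>0$ if
$$\limsup_{H\to\infty}\frac1H\int_0^H\mathbb E\,(x(t)-y(t))^2\,dt\le\delta^2 .$$
A finite decoder has *activity at most* $\nu>0$ if its expected number of state changes in $[0,H]$ is at most $(\nu+o(1))H$.

Throughout, $b_k=1+k(k-1)/2$.

**Theorem 1.** *Let $\lambda\ge1$ and $1\le M\le\infty$. The infimum of the accuracies achieved by causal encoders of rate at most $\lambda$ with $M$-state decoders is*
$$\asymp\ \Phi(\lambda,M):=\frac1M+\sum_{k=2}^{P}\big(M\lambda^{b_k}\big)^{-1/(k+1)}+\lambda^{-(P-1/2)}.\tag{2}$$
*Every dense Gaussian code of rate $\lambda$ and width $\alpha\le\Phi$ achieves accuracy $C\Phi$ with a suitable $M$-state decoder.*

For the proof it is convenient to fix the accuracy and count states. For $L\ge1$ define
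$$m(\delta,L)=\max\Big(1,\frac1{L\delta}\Big)\prod_{j=0}^{P-1}\max\Big(1,\frac{1}{L^{j}\delta}\Big).\tag{3}$$
The product accounts for the stored derivatives, and the first factor for timekeeping.

### 2.1. Running the Decoder without the Stimulus

We first show that an accurate decoder stays accurate for a while after it is disconnected from the stimulus. Suppose accuracy $\delta$ is achieved. We call $R$ an *effective rate* in each of the following cases:

- (a) $R=\lambda$, for a causal encoder of rate at most $\lambda$;
- (b) $R=\rho\delta$, for a dense code with unimodal $f$;
- (c) $R=\lambda\delta^2/\alpha^2$, for a dense Gaussian code.

Fix $\zeta=1/130$ and $D_0=6/\zeta$.

**Lemma 1.** *Let $R$ be an effective rate, $0<h\le1$ and $Rh\le\zeta^2/8$. Let $t$ be uniform on $[0,H]$ and independent of everything else, with $H$ sufficiently large. There is a process $y^*(s)$, generated from $t$, the decoder's history up to $t$ and fresh randomness, such that*
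$$\mathbb P\Big(\int_0^2\big(y^*(s)-x(t+hs)\big)^2ds>D_0\delta^2\Big)\le\zeta.\tag{4}$$
*If $M<\infty$, then $y^*=g(S^*)$ with $S^*(0)=S(t)$. Given $t$, $S^*(0)$ and the whole stimulus, $S^*$ is a Markov chain with a fixed generator. If the activity is at most $\nu$, the probability that $S^*$ makes more than $D_0\nu h$ jumps in $[0,2]$ is at most $\zeta$.*

*Proof.* For large $H$ the real decoder satisfies
$$\mathbb E\int_0^2\big(y(t+hs)-x(t+hs)\big)^2ds\le3\delta^2.\tag{5}$$
The expected numbers of spikes and of state changes in $(t,t+2h]$ are at most $3\lambda h$ and $3\nu h$. By Markov's inequality, each of the two events in the lemma has probability at most $\zeta/2$ for the real decoder.

It therefore suffices to construct a disconnected run whose law on the window, jointly with $t$, the stimulus and the history, is within $\zeta/2$ of the real law in total variation.

In case (a), suppress all spikes after $t$. The two runs agree except with probability $3\lambda h$.

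In cases (b) and (c), feed the decoder spikes generated from its own output. The spike times are a fresh Poisson process of rate $\lambda$. Each mark is the output just before the spike plus fresh noise of density $\bar f$. For $M<\infty$ the resulting state is Markov, with rate from $a$ to $a'\ne a$ equal to
$$hG(a,a')+h\lambda\int\Pi_{g(a)+\xi}(a,a')\,\bar f(\xi)\,d\xi .$$
The two runs differ only in the conditional laws of their marks.

In case (b), two translates of the unimodal density $\bar f$ at distance $d$ are within $d\sup\bar f$ in total variation, and $\lambda\sup\bar f=\rho$. Couple successive marks maximally until they first differ. By (5) and the Cauchy–Schwarz inequality, a difference occurs with probability at most
$$\rho h\int_0^2\mathbb E|y(t+hs)-x(t+hs)|\,ds\le3\rho\delta h .$$

In case (c), the chain rule gives the relative entropy of the real run with respect to the disconnected one as
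$$\mathbb E\sum_{t<t_i\le t+2h}\frac{(x(t_i)-y_i^-)^2}{2\alpha^2}\le\frac{3\lambda h\delta^2}{2\alpha^2},$$
where $y_i^-$ is the real output before spike $i$ is processed. Pinsker's inequality bounds the total variation by $\sqrt{Rh}$.

In every case the distance is at most $\max(3Rh,\sqrt{Rh})\le\zeta/2$. ∎

### 2.2. Keeping Time with a Markov Chain

Aldous and Shepp [6] proved that the absorption time of a chain with $n$ transient states has squared coefficient of variation at least $1/n$. Lemma 1 controls the decoder only with a fixed probability, so it gives no bound on such a variance. We need a version of their inequality in probability. We obtain it by applying their quadratic variation argument to a bounded complex martingale.

**Lemma 2.** *Let $S$ be a time-homogeneous Markov chain in continuous time on a finite set, with a fixed initial state. Let $T$ be the hitting time of a set $\mathcal A$. Suppose that $0<20r\le t_0$ and $\mathbb P(|T-t_0|\le r)\ge15/16$. Then, with probability at least $1/4$, the chain visits at least $(t_0/(20r))^2$ distinct states before $T$.*

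*Proof.* Put $\omega=1/(4r)$ and $\chi(a)=\mathbb E_a[e^{i\omega T};T<\infty]$. In the filtration of the chain, consider the right-continuous martingales
$$Z_s=\mathbb E\big[e^{i\omega(T-t_0)}\mathbf 1_{T<\infty}\mid\mathcal F_s\big]=e^{i\omega(s\wedge T-t_0)}\chi(S(s\wedge T))$$
and $I_s=\mathbb P(|T-t_0|>r\mid\mathcal F_s)$. By Doob's inequality, the event $\mathcal E=\{\sup_sI_s<1/8\}$ has probability at least $1/2$. On $\mathcal E$ we have $|T-t_0|\le r$ and
$$|Z_s-1|\le\omega r+2I_s\le\tfrac12,\qquad\text{hence}\qquad|\operatorname{Arg}Z_s|\le\pi/6 .$$

Let $\mu(a)$ be a median of $T$ for the chain started at $a$. On $\mathcal E$, the Markov property gives $|s+\mu(S(s))-t_0|\le r$ for all $s\le T$. For states with $\mu(a)<\infty$ and $\chi(a)\neq0$, define
$$\vartheta(a)=\omega\mu(a)+\operatorname{Arg}\big(e^{-i\omega\mu(a)}\chi(a)\big).$$
Since $\pi/6+\omega r<\pi$, the following identity holds on $\mathcal E$ as an identity of real numbers:
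$$\operatorname{Arg}Z_s=\omega(s-t_0)+\vartheta(S(s)),\qquad s\le T .$$
In particular $\vartheta(S(0))\ge\omega t_0-\pi/6\ge t_0/(5r)$, whereas $\vartheta(S(T))=0$. The argument is $2$-Lipschitz on the disc $|z-1|\le1/2$. Thus $|\Delta\vartheta|\le2|\Delta Z|$ at each jump.

Let $n$ be the number of distinct states visited before $T$. Erasing the loops of the path leaves at most $n$ of its jumps, and these still lead from $S(0)$ to $S(T)$. The Cauchy–Schwarz inequality gives, on $\mathcal E$,
$$\Big(\frac{t_0}{5r}\Big)^2\le4n\sum_s|\Delta Z_s|^2 .$$
As $Z$ is a martingale bounded by $1$, the sum has expectation at most $1$. It is therefore at most $4$ with probability at least $3/4$. Intersecting this event with $\mathcal E$ proves the lemma. ∎

### 2.3. Counting the States of a Decoder

**Proposition 1.** *Suppose an $M$-state decoder achieves accuracy $\delta$. Let $R$ be an effective rate and $L=\max(1,R)$. Then*
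$$\delta\ge cL^{-(P-1/2)},\qquad M\ge c\,m(\delta,L).\tag{6}$$
*There is also a constant $c_0>0$ such that, if $M<\infty$, $L\delta\le c_0$ and the activity is at most $\nu$, then*
$$\nu\ge\frac{c}{L\delta^2}.\tag{7}$$

*Proof.* Choose $D\ge1$ so that, for every $h$, the vector $U(0)$ lies with probability at least $1-\zeta$ in
$$\mathcal T=\{u:\ |u_1|\ge h/D,\ \ |u_j|\le Dh^j\text{ for }1\le j\le P-1\}.$$
For $P=1$ take $\mathcal T=\mathbb R$. Put $\kappa=\min(\zeta^2/8,\,1/(6D^2))$ and apply Lemma 1 with $h=\kappa/L$. The time $t$ is independent of the stimulus, so $U(0)$ has its stationary law.

*Step 1: the smallest possible error.* The increments of $W$ after $t$ contribute to $\int_0^1x(t+hs)\,ds$ the Gaussian variable
$$\frac{\eta h^{P-1/2}}{(P-1)!}\int_0^1\int_v^1(s-v)^{P-1}e^{-h(s-v)}\,ds\;d\widetilde W(v).$$
Its variance is at least $ch^{2P-1}$, and it is independent of the past and of $y^*$ jointly. Hence the event
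$$\Big|\int_0^1\big(y^*(s)-x(t+hs)\big)ds\Big|\le\sqrt{D_0}\,\delta$$
has probability at most $C\delta/h^{P-1/2}$. By (4) its probability is at least $1-\zeta$. So $h^{P-1/2}\le C\delta$, which is the first claim. From now on let $M<\infty$.

*Step 2: following a polynomial.* For $u\in\mathbb R^P$ consider the event
$$\mathcal G_u=\big\{\|g(S^*)-p_u\|_{L^2[0,2]}\le D_1\delta\big\}.$$
By (1), (4) and Step 1, we can choose the constant $D_1$ so that $\mathbb P(\mathcal G_{U(0)})\ge1-2\zeta$.

Write $\mathbb P_a$ for the law of $S^*$ started at $a$. Call $(u,a)$ *good* if $u\in\mathcal T$ and $\mathbb P_a(\mathcal G_u)\ge31/32$. The conditional Markov property in Lemma 1 and Markov's inequality give
$$\mathbb P\big((U(0),S^*(0))\text{ is good}\big)\ge1-64\zeta-\zeta=\tfrac12.\tag{8}$$

*Step 3: labelling the states.* Call $v\in\mathbb R^P$ a *candidate* for the state $a$ if
$$\mathbb P_a\big(\|g(S^*)-p_v\|_{L^2[0,1]}\le D_1\delta\big)>\tfrac12 .$$
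If $v$ and $v'$ are candidates for the same state, the two events intersect. Then $\|p_v-p_{v'}\|_{L^2[0,1]}\le2D_1\delta$, and equivalence of norms gives $|v-v'|\le D_2\delta$ for a constant $D_2$. For each state that has a candidate, fix one and call it the *label* $J(a)$.

Let $(u,a)$ be good. By Doob's inequality, with $\mathbb P_a$-probability at least $15/16$, the martingale $\mathbb P_a(\mathcal G_u^c\mid\mathcal F_s)$ stays below $1/2$. Note that $p_u(s+\cdot)=p_{e^{sA}u}$. On this event, the Markov property shows that $e^{sA}u$ is a candidate for $S^*(s)$ at every rational $s\in[0,1]$. By right-continuity, with probability at least $15/16$,
$$S^*(s)\text{ is labelled and }|J(S^*(s))-e^{sA}u|\le D_2\delta\quad\text{for all }s\in[0,1].\tag{9}$$

*Step 4: each state serves few trajectories.* Let $n(u)$ be the number of states whose label lies within $D_2\delta$ of the curve $\{e^{sA}u:0\le s\le1\}$. For $u\in\mathcal T$ this curve has speed at most $Ch$.

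Take a grid in $[0,1]$ of mesh at most $\delta/h$, with at most $2+h/\delta$ points $s_i$. If $u\in\mathcal T$ and the state $a$ is counted in $n(u)$, then $|u-e^{-s_iA}J(a)|\le C\delta$ for some $i$.

Every marginal of $X$ has a bounded density. Using the coordinates with $h^j>\delta$, we see that $U(0)$ lies in a given ball of radius $C\delta$ with probability at most $C/V$, where $V=\prod_j\max(1,h^j/\delta)$. Summing over states and grid points gives
$$\mathbb E\big[n(U(0));\,U(0)\in\mathcal T\big]\le\frac{CM\max(1,h/\delta)}{V}.\tag{10}$$

*Step 5: each trajectory needs many states.* We claim that for every good pair $(u,a)$,
$$n(u)\ge c\max(1,h/\delta)^2.\tag{11}$$
Put $r=2DD_2\delta/h$. If $r>1/40$, then $h/\delta\le C$. The same holds for $P=1$ by Step 1. In these cases the bound $n(u)\ge1$, which follows from (9), is enough.

Suppose then that $P\ge2$ and $r\le1/40$. On $[0,1]$ we have $|p_u'-u_1|\le3Dh^2\le h/(2D)$. So $p_u$ is monotone, with $|p_u'|\ge h/(2D)$. We treat the increasing case, the other being symmetric.

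Let $T$ be the hitting time of the set of labelled states $a'$ with $J(a')_0\ge p_u(1/2)$. On the event (9), the chain is outside this set before time $1/2-r$ and inside it at time $1/2+r$. Lemma 2 therefore applies with $t_0=1/2$. With probability at least $1/4-1/16=3/16$, the event (9) holds and the chain visits at least $(40r)^{-2}$ distinct states before $T\le1$. All these states are counted in $n(u)$, which proves (11).

Combining (8), (10) and (11) gives $M\ge cV\max(1,h/\delta)\ge c\,m(\delta,L)$.

Finally, let $L\delta\le c_0$ with $c_0$ small. Then $r\le1/40$, and Step 1 excludes $P=1$. By (8) and Step 5, $S^*$ makes at least $(40r)^{-2}$ jumps in $[0,1]$ with probability at least $3/32>\zeta$. Lemma 1 forces $D_0\nu h\ge(40r)^{-2}$, which is (7). ∎

### 2.4. A Decoder that Attains the Bound

**Proposition 2.** *Let $\lambda\ge1$ and $\lambda^{-(P-1/2)}\le\delta\le1$. For a dense Gaussian code of rate $\lambda$ and width $\alpha\le\delta$, some decoder with at most $C\,m(\delta,\lambda)$ states achieves accuracy $C\delta$. Its activity is at most $C\max(\lambda,1/(\lambda\delta^2))$.*

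We measure time in units of $h=1/\lambda$, so that the interspike interval $\tau$ is exponential with mean one. The decoder will hold an estimate of $U$. Its state consists of an *anchor* $(w,n)\in\mathbb R^P\times\mathbb N$ and a counter $Y\in\{0,\dots,n\}$. This state represents the estimate
$$\widehat U=e^{\sigma A}w,\qquad\sigma=4\log\frac{n+1}{Y+1},\tag{12}$$
and the output is $\widehat U_0$. Between spikes the anchor is fixed, and $Y$ decreases by one at rate $Y/4$. The counter thus measures time as a decaying sample of particles would.

Resetting the counter to $n$ at every spike would cost an extra factor $1/(\lambda\delta)$ in states. Instead, estimates on the same trajectory will share an anchor and start from different counter values. The construction rests on three lemmas, proved in the appendices.

**Lemma 3.** *There are $\mathbf k\in\mathbb R^P$, a norm $|u|_Q=(u^\top Qu)^{1/2}$ and $q<1$, depending only on $P$, such that $F=I-\mathbf ke_0^\top$ satisfies $\mathbb E|Fe^{\tau A}u|_Q^2\le q^2|u|_Q^2$ for all $u$.*

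**Lemma 4.** *Start from a state with counter $Y_0\ge1$ that represents $\hat z$, and let it run without spikes for an independent exponential time $\tau$ of mean one. Then*
$$\mathbb E|\widehat U(\tau)-e^{\tau A}\hat z|^2\le C|A\hat z|^2/Y_0 .$$

**Lemma 5.** *Let $d>0$ and $B_0\ge\dots\ge B_{P-1}\ge1$, with $B_1=1$ if $P=1$. There is a set of anchors, each with $n\le CB_1^2$, having at most $CB_1\prod_{j=0}^{P-1}B_j$ states in total, with the following property. For every $z$ with $|z_j|\le dB_j$ for all $j$, some state has a counter $Y_0\ge1$ and represents a point $\hat z$ with*
$$|\hat z-z|\le Cd,\qquad|A\hat z|\le Cd\sqrt{Y_0}.$$

*Proof of Proposition 2.* Put $a_j=\max(h^j,\delta)$. For a constant $\beta\in(0,1]$ to be chosen, define the box
$$\mathcal B=\{z:\ |z_j|\le\beta a_j^2/\delta\text{ for all }j\}.$$
The *level* of $z\in\mathcal B$ is the least integer $\ell\ge0$ such that $|z_j|\le2^\ell a_j$ for all $j$. It satisfies $2^\ell\le2/\delta$. We store $z$ with tolerance $d(z)=4^\ell\delta$, so that unusually large values are stored more coarsely.

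*The states.* For each level apply Lemma 5 with $d=4^\ell\delta$ and $B_j=\max(1,2^{-\ell}a_j/\delta)$. We have $B_0\le2^{1-\ell}/\delta$ and $B_j\le\max(1,h^j/\delta)$. Level $\ell$ therefore uses at most $C2^{-\ell}m(\delta,\lambda)$ states, and the disjoint union of the levels has at most $C\,m(\delta,\lambda)$.

Every counter has $n\le C\max(1,h/\delta)^2$. There are at most $n+1$ transitions per spike, which gives the bound on the activity.

*The update.* At a spike with mark $\theta$, the decoder forms
$$\tilde z=\widehat U+\mathbf k\,(\theta-\widehat U_0).$$
Let $z$ be the nearest point of $\mathcal B$ to $\tilde z$ in the norm $|\cdot|_Q$. The decoder jumps to the state that Lemma 5 assigns to $z$ at its level. This is a function of the old state and $\theta$, so it defines $\Pi_\theta$. The initial state is the one assigned to $z=0$.

*The tolerance.* For $z\in\mathcal B$ and any $u$,
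$$d(z)\le\delta+16\delta\max_j\frac{u_j^2}{a_j^2}+8\beta|z-u|.\tag{13}$$
Indeed, $d(z)\le\delta+4\delta\max_jz_j^2/a_j^2$. A coordinate with $|z_j|\le2|u_j|$ is covered by the second term of (13). For any other coordinate, $\delta z_j^2/a_j^2\le\beta|z_j|\le2\beta|z_j-u_j|$.

*The error at spikes.* Let $z^{(i)}$ and $U^{(i)}$ be the values of $z$ and $U$ at spike $i$, with $i=0$ denoting the start. Write $\|\cdot\|=(\mathbb E|\cdot|_Q^2)^{1/2}$ and $\epsilon_i=\|z^{(i)}-U^{(i)}\|$. The spike times are independent of the stimulus, so $\mathbb E(U_j^{(i)}/a_j)^4\le C$.

Let $\hat z^{(i)}$ be the stored estimate, $\tau$ the following interspike interval, and $\widehat U^-$ the estimate at its end. Then
$$\widehat U^--U^{(i+1)}=e^{\tau A}(z^{(i)}-U^{(i)})+r_i,\tag{14}$$
where
$$r_i=\big(\widehat U^--e^{\tau A}\hat z^{(i)}\big)+e^{\tau A}\big(\hat z^{(i)}-z^{(i)}\big)+\big(e^{\tau A}U^{(i)}-U^{(i+1)}\big).$$
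By Lemmas 4 and 5, the first two terms have norm at most $C(\mathbb E\,d(z^{(i)})^2)^{1/2}$. By (1), the third has norm at most $Ch^{P-1/2}\le C\delta$. Hence (13) gives
$$\|r_i\|\le C\delta+C\beta\epsilon_i,$$
with $C$ independent of $\beta$.

At the next spike, $\tilde z-U^{(i+1)}=F(\widehat U^--U^{(i+1)})+\mathbf k\xi_{i+1}$. Projection on a convex set is nonexpansive, so the projection increases the error by at most the $Q$-distance from $U^{(i+1)}$ to $\mathcal B$. That distance is at most
$$C\sum_j\Big(|U_j^{(i+1)}|-\frac{\beta a_j^2}{\delta}\Big)_+\le\frac{C\delta}{\beta}\sum_j\frac{(U_j^{(i+1)})^2}{a_j^2}.$$
Lemma 3, (14) and $\alpha\le\delta$ now give
$$\epsilon_{i+1}\le(q+C\beta)\epsilon_i+C\delta/\beta .$$
Fix $\beta$ so that $q+C\beta<1$. Then $\limsup_i\epsilon_i\le C\delta$.

*The time average.* For the exponential law, the survival function equals the density. So the expected integral of the squared error over an interspike interval equals the expected squared error at its end. By (14), this is at most $C\delta^2$ for all large $i$.

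On a horizon $H$, the intervals with $i\le2H$ contribute at most $CH\delta^2+O(1)$. The output is bounded and the stimulus is independent of the spike times. The remaining intervals therefore contribute at most a fixed multiple of $\sum_{i>2H}\mathbb P(\text{spike }i\text{ occurs before }H)$, which tends to zero. Dividing by $H$ completes the proof. ∎

*Proof of Theorem 1.* From (3),
$$m(\delta,L)\ge\max\Big(\delta^{-1},\ \max_{2\le k\le P}L^{-b_k}\delta^{-(k+1)}\Big),\tag{15}$$
with equality when $L^{-(P-1/2)}\le\delta\le1$. Proposition 1 with $L=\lambda$ shows that every achieved accuracy is at least a constant times each term of (2).

Conversely, let $C_1\ge1$ be the constant in the state count of Proposition 2, and put $\delta=C_1\Phi$. If $\delta>1$, the constant output $0$ achieves accuracy $\delta$. Otherwise equality in (15) gives $m(\delta,\lambda)\le M/C_1$, and Proposition 2 supplies the decoder. ∎

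## 3. Optimal Population Codes for Finite Decoders

In [1], the peak rate $\phi$ and the spacing $\Delta$ are fixed while the width is optimized. Wider tuning then gives more spikes, each of them less precise. We now carry out this optimization for an $M$-state decoder, allowing any unimodal shape.

**Theorem 2.** *Let $\rho\ge1$ and $1\le M\le\infty$. The infimum of the accuracies achieved by dense unimodal codes with $\phi/\Delta=\rho$ and $M$-state decoders is*
$$\asymp\ \Psi(\rho,M):=\frac1M+\sum_{k=2}^P\big(M\rho^{b_k}\big)^{-1/(k+1+b_k)}+\rho^{-(2P-1)/(2P+1)}.\tag{16}$$
*A Gaussian code of width $\alpha\asymp\Psi$ attains this order.*

*Suppose also that $P\ge2$ and $M\ge\sqrt\rho$. For each $K\ge1$ there is a constant $C_K$, depending only on $K$ and $P$, with the following property. If $\rho\ge C_K$, every dense Gaussian code with $\phi/\Delta=\rho$ that achieves accuracy $K\Psi$ with an $M$-state decoder has*
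$$\Psi/C_K\le\alpha\le C_K\Psi .$$

*Proof.* Suppose accuracy $\delta$ is achieved, and use the effective rate $\rho\delta$. If $\rho\delta<1$, then (6) gives $\delta\ge c$, which suffices because $\Psi\le P+1$. Otherwise, (6) and (15) give
$$\delta\ge c(\rho\delta)^{-(P-1/2)},\qquad M\ge c/\delta,\qquad M\ge c(\rho\delta)^{-b_k}\delta^{-(k+1)}\quad(2\le k\le P).\tag{17}$$
Solving for $\delta$ proves the lower bound.

For the upper bound take $\alpha=\delta=C_1\Psi$. As before, we may assume $\delta\le1$. The last term of (16) ensures that $\lambda=\sqrt{2\pi}\rho\delta\ge1$ and $\delta\ge\lambda^{-(P-1/2)}$. The other terms ensure that $m(\delta,\lambda)\le M/C_1$. So Proposition 2 applies.

For the last assertion put $\delta=K\Psi$ and $w=\min(\alpha/\delta,\delta/\alpha)$. By cases (a) and (c),
$$R=\min(\lambda,\lambda\delta^2/\alpha^2)=\sqrt{2\pi}\,w\rho\delta$$
is an effective rate. As $\rho\to\infty$, $\Psi$ tends to zero uniformly in $M\ge\sqrt\rho$. For large $\rho$ the first inequality in (6) therefore forces $R\ge1$. Hence (17) holds with $\rho$ replaced by $w\rho$.

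The condition $M\ge\sqrt\rho$ says that $1/M$ is at most the $k=2$ term of (16). Thus some term involving $\rho$ is at least $\Psi/(P+1)$. Each such term decreases as a power of $\rho$ with exponent at least $2/5$. It follows that $K\Psi\ge c\,w^{-2/5}\Psi$. So $w\ge cK^{-5/2}$, which bounds $\alpha/\Psi$ from both sides. ∎

### 3.1. The Cost of Matching the Bayesian Filter

Let $P\ge2$. By Theorem 1, the best accuracy with an unrestricted decoder has order $\lambda^{-(P-1/2)}$. The optimal code of [1] operates in this regime. Indeed, for large $\rho$, Theorem 2 with $M=\infty$ shows that its width and accuracy both have order $\rho^{-(2P-1)/(2P+1)}$, so its rate has order $\rho^{2/(2P+1)}$.

At $\delta=\lambda^{-(P-1/2)}$, the exponent of $\lambda$ in (3) is
$$\Big(P-\frac32\Big)+\sum_{j=0}^{P-1}\Big(P-\frac12-j\Big)=\frac{(P-1)(P+3)}2 .$$
Propositions 1 and 2 give the following consequence.

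**Corollary.** *Fix $P\ge2$ and $K>0$, and let $\lambda\to\infty$. With any causal encoder of rate at most $\lambda$, a finite decoder that achieves accuracy $K\lambda^{-(P-1/2)}$ needs*
$$\Omega\big(\lambda^{(P-1)(P+3)/2}\big)\text{ states}\qquad\text{and}\qquad\text{activity }\Omega\big(\lambda^{2P-2}\big).$$
*If $K$ is large enough in terms of $P$, a dense Gaussian code and a single decoder attain both orders.*

The table lists the first cases, including $P=1$, where Theorem 1 shows that timekeeping adds no cost.

| Order $P$ | Mean squared error | Decoder states |
|---|---|---|
| 1 | $\lambda^{-1}$ | $\lambda^{1/2}$ |
| 2 | $\lambda^{-3}$ | $\lambda^{5/2}$ |
| 3 | $\lambda^{-5}$ | $\lambda^{6}$ |
| 4 | $\lambda^{-7}$ | $\lambda^{21/2}$ |

A smaller decoder calls for a different code. For $P=2$, large $\rho$ and $\sqrt\rho\le M\le\rho$, the optimal width has order $(M\rho^2)^{-1/5}$, whereas the Bayesian filter prefers $\rho^{-3/5}$.

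At $M=\lceil\sqrt\rho\,\rceil$, the best mean squared error has order $\rho^{-1}$. The code optimized for the Bayesian filter has $\lambda\asymp\rho^{2/5}$. By (2), its mean squared error with any decoder of this size is at least
$$c(M\lambda^2)^{-2/3}\asymp\rho^{-13/15}.$$
Widening the tuning functions therefore gains a factor of at least $c\rho^{2/15}$.

### 3.2. Relation to Earlier Work

Work following [1] has extended the theory to control tasks [7], to heterogeneous populations with approximate filters [8], and to multivariate tuning under energy constraints [9]. These studies evaluate exact or approximate Bayesian decoders. They do not bound the error of all decoders of a given size. The last term of (2) is the familiar approximation rate for a process of this smoothness, and we claim no novelty for that exponent. To our knowledge, the dependence on $M$ in (2) and (16) is new.

Finite-state inference about a static parameter goes back to Hellman and Cover [10] and to Leighton and Rivest [11]. For dynamic signals, the cost of retaining predictive information has been studied through the information bottleneck [12] and in models of cellular signalling [13]. Counting functions by their Taylor coefficients, as the product in (3) does, is the classical method of Kolmogorov and Tikhomirov [14]. Such a count alone misses the first factor of (3), which arises because the decoder must generate its own trajectory.

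The square-root limit on the precision of a Markov clock is due to Aldous and Shepp [6]. Related bounds involve the number of transitions [15] or dissipation [16], and phases attached to states are used to bound the coherence of oscillations in [17]. Lemma 2 adapts the idea of [6] to estimates in probability. Proposition 1 shows that an arbitrary decoder contains many such clocks, and limits the extent to which they can share states. The use of a constant gain with randomly arriving observations, as in Lemma 3, follows Sinopoli et al. [18].

## 4. Discussion

For finite Markov decoders, the tradeoff suggested in [1] holds independently of the architecture, and (2) gives its form. At a given spike rate, narrow dense Gaussian codes are optimal along the whole tradeoff up to constants. Non-Poisson firing and tuning to derivatives of the stimulus improve none of the exponents.

The activity bound expresses the tradeoff in terms of event rates. For $\lambda\ge1$ and $\lambda\delta\le c_0$, (7) reads
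$$\lambda\,\nu\,\delta^2\ge c,$$
for any finite number of states. At a fixed accuracy in this regime, the least activity of the decoder is inversely proportional to the spike rate of the encoder, as long as that accuracy remains attainable by the construction.

The results have several limits. We have not tracked the dependence of the constants on $P$. The construction is economical in states and transitions, but it places no restriction on wiring, and a binary realization may need simultaneous flips. The bounds on states and activity do not apply to noiseless analogue variables or to decoders with an external clock. Noisy analogue networks are a natural next case, since the disconnection argument of Lemma 1 does not require a finite state space.

## Appendix A. A Stabilizing Gain

We prove Lemma 3. Let $\mathbf l_j=\binom{P}{j+1}$. The matrix $A_1=A-\mathbf le_0^\top$ has characteristic polynomial $(s+1)^P$. Hence there is $Q_1\succ0$ with $A_1^\top Q_1+Q_1A_1=-I$. For small $\varepsilon>0$,
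$$\varepsilon(A^\top Q_1+Q_1A)+(I-\varepsilon\mathbf le_0^\top)^\top Q_1(I-\varepsilon\mathbf le_0^\top)-Q_1=-\varepsilon I+O(\varepsilon^2)\prec0 .$$

Fix such an $\varepsilon$, and set
$$\Lambda=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{P-1}),\qquad\mathbf k=\varepsilon\Lambda\mathbf l,\qquad Q=\Lambda^{-1}Q_1\Lambda^{-1}.$$
Then $\Lambda^{-1}A\Lambda=\varepsilon A$ and $\Lambda^{-1}F\Lambda=I-\varepsilon\mathbf le_0^\top$. Consequently
$$F^\top QF\preceq Q-A^\top Q-QA-cI .$$
With $\psi(s)=|e^{sA}u|_Q^2$, this gives
$$\mathbb E|Fe^{\tau A}u|_Q^2\le\int_0^\infty e^{-s}\big(\psi(s)-\psi'(s)\big)ds-c\int_0^\infty e^{-s}|e^{sA}u|^2ds .$$
The first integral equals $\psi(0)=|u|_Q^2$. The second is a positive definite quadratic form in $u$, which proves the lemma. ∎

## Appendix B. Precision of the Counter

We prove Lemma 4. Given $\tau$, the counter $Y$ is binomial with parameters $Y_0$ and $p=e^{-\tau/4}$. Put $n_0=Y_0+1$ and $\hat\tau=4\log(n_0/(Y+1))\ge0$. By (12), $\widehat U(\tau)=e^{\hat\tau A}\hat z$.

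Since $A$ is nilpotent, the operator norm of $e^{sA}$ is at most $Ce^{s/4}$ for $s\ge0$. Integrating $e^{sA}A\hat z$ between $\tau$ and $\hat\tau$ gives
$$|\widehat U(\tau)-e^{\tau A}\hat z|\le C|A\hat z|\,\Big|\frac{n_0}{Y+1}-\frac1p\Big|.$$

Conditionally on $\tau$, the binomial theorem gives
$$\mathbb E\frac{n_0}{Y+1}=\frac{1-(1-p)^{n_0}}p,\qquad\mathbb E\frac1{(Y+1)\cdots(Y+k)}\le\frac1{(n_0p)^k}.$$
We also have
$$\frac1{(Y+1)^2}\le\frac1{(Y+1)(Y+2)}+\frac3{(Y+1)(Y+2)(Y+3)} .$$
Together with $(1-p)^{n_0}\le1/(n_0p)$, these relations yield
$$\mathbb E\Big[\Big(\frac{n_0}{Y+1}-\frac1p\Big)^2\,\Big|\,\tau\Big]\le\frac3{n_0p^3}+\frac{2(1-p)^{n_0}}{p^2}\le\frac5{n_0p^3}.$$
Finally, $\mathbb Ep^{-3}=\mathbb Ee^{3\tau/4}=4$. ∎

## Appendix C. Choice of the Anchors

We prove Lemma 5. By scaling we may take $d=1$. Given $z$, let $v$ be the least of $1,2,4,\dots$ with $v\ge|z_j|$ for all $j\ge1$. Then $v\le2B_1$. We use a counter of size $n=2v^2$, and we choose $s\in[0,1/5]$ and $w$ such that
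$$|w-e^{-sA}z|\le C.\tag{C.1}$$

If $v=1$, take $s=0$ and let $w$ be a nearest integer point to $z$. This needs at most $C\prod_iB_i$ anchors.

If $v\ge2$, take the least $j\ge1$ with $|z_j|>v/2$. For $0\le s\le1/5$,
$$\Big|\frac d{ds}(e^{-sA}z)_{j-1}\Big|\ge\frac v2-v(e^{1/5}-1)\ge\frac v4 .$$
This coordinate therefore sweeps an interval of length at least $v/20$. Choose the first $s$ at which it is an integer multiple of $v/20$. Obtain $w$ from $e^{-sA}z$ by rounding all the other coordinates to integers.

Since the $B_i$ are nonincreasing, $|w_i|\le CB_i$ for all $i$. Also $v\le2B_j\le2B_{j-1}$, so coordinate $j-1$ takes at most $CB_{j-1}/v$ values. Each pair $(v,j)$ thus needs at most $Cv^{-1}\prod_iB_i$ anchors, with $2v^2+1$ states each. Summing over $j$ and over the powers of two $v\le2B_1$ gives at most $CB_1\prod_iB_i$ states.

It remains to set the counter. Let $Y_0+1=\lceil(n+1)e^{-s/4}\rceil$. Since $e^{-s/4}\ge0.95$, we have $v^2\le Y_0\le n$. The corresponding $\sigma$ in (12) satisfies $0\le\sigma\le s$ and $s-\sigma\le3/v^2$. The represented point $\hat z=e^{\sigma A}w$ obeys
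$$\hat z-z=e^{\sigma A}(w-e^{-sA}z)+\big(e^{(\sigma-s)A}-I\big)z .$$
The first term is bounded by (C.1). The second is at most $C(s-\sigma)|Az|\le C/v$. Hence $|\hat z-z|\le C$, and $|A\hat z|\le|Az|+C\le Cv\le C\sqrt{Y_0}$. ∎
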